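# Competitive Control with Finite-Alphabet Predictions: A Sharp Threshold for the Prediction Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far ahead a predictor must see when it sends only $b$ bits per step, over a noiseless link, to an online linear quadratic controller with exact but delayed state feedback. We assume a stabilizable time-invariant system with a nonzero input matrix, positive definite costs, the Riccati terminal cost, and bounded adversarial disturbances. Let $c_0$ be the optimal competitive ratio without predictions. Let $c_b<c_0$ be the optimal ratio when the predictor sees all $T$ disturbances and delivers all its bits in advance. For every fixed $c\in(c_b,c_0)$ and every window length $k$, the least additive term $E$ in a guarantee $\mathsf{Alg}\le c\,\mathsf{Opt}+E$ is $T\exp(-\Theta(2^{bk}))$, up to constants. Hence no fixed window improves the competitive ratio at all, and the optimal ratio falls from $c_0$ to $c_b$ around $k=b^{-1}\log_2\log T$. We also find the exponential growth rates of both ratios in the delay.

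## I. INTRODUCTION

Predictions let an online controller approach the offline optimum, and they can compensate for late measurements. Yu, Shi, Chung, Yue and Wierman [1] quantified both effects for the Linear Quadratic Regulator (LQR) with dynamics $x_{t+1}=Ax_t+Bu_t+w_t$. Their competitive ratio tends to one exponentially in the number $k$ of exact predictions. For unstable systems without predictions, it grows exponentially in the delay $d$. In particular, a window independent of the horizon $T$ achieves any target ratio above one.

The analysis in [1] also permits prediction errors, provided they are proportional to the disturbance being predicted. The predictor must therefore be accurate at every scale, and each prediction carries unboundedly many bits.

We ask how much of the benefit survives when each prediction is one of $2^b$ symbols. Any fixed rounding rule loses relative accuracy at small scales. However, a predictor can adapt its scale, spread a description over many steps, and use the fact that the controller eventually observes every state exactly. We find the limit of all such methods.

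### A. Contributions

All results hold under the assumptions listed in the abstract, which are stated in full in Section II.

Our main result (Theorem 4) gives matching upper and lower bounds. For every fixed target $c\in(c_b,c_0)$, the unavoidable additive cost per step is doubly exponentially small in the window, of order $\exp(-\Theta(2^{bk}))$, but never zero. The lower bound covers arbitrary nonlinear and randomized schemes with unlimited memory.

It follows that, for fixed $b$ and $k$, the optimal competitive ratio is exactly what it is without predictions. The window needed for any fixed ratio in $(c_b,c_0)$ is
$$k=\frac{\log_2\log T}{b}+O(1),$$
and the system, the delay and the target affect only the $O(1)$ term (Corollary 7).

We then measure what is gained by crossing this threshold. The ratio $c_b$ grows like $\beta^{2d+o(d)}$, where $\beta$ is an explicit step function of $b$ (Theorem 8). For scalar systems with $d\ge1$ and $2^b>1+|A|$, it equals $1+4^{-b}B^2Q/R$, whatever the delay (Theorem 9).

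### B. Related work

Real-valued predictions in online LQR are studied in [1]–[4]. Without predictions or delay, Goel and Hassibi [5] constructed competitive controllers, and Sabag, Lale and Hassibi [6] obtained the optimal ratio from Nehari's theorem. Our expression for $c_0$ is a routine extension of [6], and our cost identity comes from [1].

Finite-rate feedback has a large literature, including data-rate theorems [7], [8], quantizers with adaptive scale [9], and rate–cost tradeoffs for stochastic [10], [11] and $H_\infty$ control [12]. The closest impossibility result is due to Martins [13]: finite-set feedback cannot give an unstable plant a finite $\ell_p$ gain. Our controller also has exact delayed feedback, so a finite ratio is always available, and the question is what the bits add. Martins, Dahleh and Doyle [14] bound the effect of a finite-capacity preview on a Bode-type integral in a stochastic setting.

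Our benchmark $c_b$ is an instance of online computation with advice [15]. The entropy argument used to bound it is standard in source coding with feedforward [16]. Our protocol uses Lamport's observation on reading an increasing counter one digit at a time [17]. To our knowledge, no earlier work determines the window that finite-alphabet predictions require.

## II. MODEL

The state $x_t\in\mathbb R^n$ and input $u_t\in\mathbb R^m$ obey
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad \|w_t\|\le r,\qquad 0\le t<T,$$
with $x_0$ known and $r>0$. We set $w_t=0$ for all other $t$. The cost is
$$\sum_{t=0}^{T-1}(x_t^\top Qx_t+u_t^\top Ru_t)+x_T^\top Px_T .$$
Throughout, $(A,B)$ is stabilizable, $B\ne0$, $Q\succ0$, $R\succ0$, and $P$ is the stabilizing solution of
$$P=Q+A^\top PA-A^\top PB(R+B^\top PB)^{-1}B^\top PA.$$

Norms of vectors and sequences are Euclidean, matrix norms are spectral, and $\rho(\cdot)$ is the spectral radius. Unless stated otherwise, constants may depend on the system, $x_0$, $r$, $b$, $d$ and the target ratio. They never depend on $T$ or $k$.

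### A. Delayed Feedback and Finite-Alphabet Predictions

Fix a delay $d\ge0$ and an integer alphabet size $2^b\ge2$. A *scheme with window $k$* has two parts. At time $t$:

- The predictor sees $w_0,\dots,w_{t-d+k-1}$ and sends one symbol.
- The controller sees all symbols so far and $w_0,\dots,w_{t-d-1}$ (equivalently, the states up to $x_{t-d}$), and chooses $u_t$.

As in [1], the window starts at the first disturbance the controller has not observed. Both parts may be arbitrary Borel maps and may depend on $T$.

In an *advance scheme*, the predictor instead sees all of $w$ and sends one of $2^{bT}$ messages before time $0$. Advance schemes can simulate schemes with any window.

### B. Competitive Ratio

Let $\mathsf{Alg}$ be the cost of a scheme and $\mathsf{Opt}$ the offline optimal cost. Following [1], a scheme is $c$-competitive if $\mathsf{Alg}\le c\,\mathsf{Opt}+O(1)$. For $c\ge1$, the least possible additive term is
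$$E_c(T,k)=\inf_{\text{schemes with window }k}\ \sup_w\ (\mathsf{Alg}-c\,\mathsf{Opt})_+ .$$
Define $E_c^*(T)$ in the same way for advance schemes.

We use two benchmarks. The first, $c_0$, is the optimal competitive ratio of a controller that ignores the predictor. The second is
$$c_b=\inf\Big\{c\ge1:\ \liminf_{T\to\infty}E_c^*(T)/T=0\Big\}.$$
This benchmark is generous, since it permits a sublinear additive term and asks for it only along a subsequence of horizons.

## III. A FINITE-ALPHABET PREDICTIVE POLICY

The policy describes each block of disturbances by a shape and a scale. We first rewrite control as estimation, and then explain how each part is sent. The lemmas are proved in the appendix.

### A. Estimation Form

**Lemma 1.** *There are matrices $V_0,V_1$, with $V_0$ invertible, and exponentially decaying matrices $G_0,G_1,\dots$ with the following properties. Define $\xi$ and $z$ by*
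$$w_t=V_0\xi_t+V_1\xi_{t-1},\qquad \xi_t=0\ \ (t<0),\qquad z_t=\sum_{i\ge0}G_i\xi_{t+i}.$$

*(a) The histories $w_{<t}$ and $\xi_{<t}$ determine each other, $\|\xi_t\|\le\bar r$ for a constant $\bar r$, and $\mathsf{Opt}=\|\xi\|^2+O(1)$. For some $r_0>0$, every $\xi$ supported on $[0,T-2]$ with scalar entries in $[-r_0,r_0]$ arises from an admissible $w$.*

*(b) Choosing $u_{t+d}$ is equivalent to choosing an estimate $y_t$ from the same information, and*
$$\mathsf{Alg}-\mathsf{Opt}=\sum_{t=-d}^{T-d-1}\|z_t-y_t\|^2 .$$

*(c) The Hankel matrix $\mathcal H=(G_{i+j})_{i,j\ge0}$ is nonzero and has rank at most $n(d+1)$. Some controller that ignores the predictor is $(1+\|\mathcal H\|^2)$-competitive.*

For the rest of this section, time is shifted by $d$ as in (b). At shifted time $t$, the controller knows $\xi_{<t}$ and the predictor knows $\xi_{<t+k}$. We put $G_i=0$ for $i<0$ and $\bar G=\max\{1,\sum_i\|G_i\|\}$.

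### B. Sending the Shape

Call a map from $(\xi_0,\dots,\xi_{L-1})$ to $(y_0,\dots,y_{L-1})$ *causal* if each $y_t$ depends only on $\xi_{<t}$. Let $\mathcal G_L=(G_{s-t})_{0\le t<L,\ 0\le s<2L}$.

**Lemma 2.** *Let $\gamma>\sqrt{c_b-1}$ and $0<\delta<1/2$, and put $\gamma_\delta=(\gamma+\delta)(1+\delta)+2\delta$. There is $b'<b$ such that, for arbitrarily large $L$, some family of at most $2^{b'L}$ causal maps has the following properties.*

*(a) Whenever $\|\xi'\|\le1$ and $\|\xi''\|\le1/\delta$, some member $\phi$ satisfies $\|\mathcal G_L(\xi',\xi'')-\phi(\xi')\|\le\gamma_\delta$.*

*(b) Every value of every member has norm at most $2\bar G\sqrt L/\delta$.*

Let $\Delta$ be the least positive integer with
$$\theta:=e^{-\delta\Delta}\le\frac{\delta^2}{4\bar G\sqrt L}.\tag{1}$$
Since $\Delta=O(\log L)$, we can fix $L$ as in Lemma 2 and so large that $S:=2^{bL}\ge8(2\Delta+1)2^{b'L}$. For $k\ge9L$, set
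$$\Phi=\lfloor k/L\rfloor-4,\qquad J=\Phi+1,\qquad M=S^{\Phi-4}\ge2^{-9bL}\,2^{bk}.\tag{2}$$

Split time into blocks $[iL,(i+1)L)$, and let $\xi^{(i)}$ be the part of $\xi$ in block $i$. Define block sizes and a grid of scales by
$$a_i=\max\{\|\xi^{(i)}\|,\ \delta\|\xi^{(i+1)}\|\},\qquad \Lambda(s)=\bar r\sqrt L\,e^{-\delta(M-s)}\quad(s\in\mathbb Z).$$
Put $s_0=M$. For $i\ge1$, let $s_i$ be the least $s\in\{0,\dots,M\}$ with $\Lambda(s)\ge a_i$. The scale index we want to use in block $i$ is the envelope
$$\mu_i=\max_{0\le l\le i+J}\big(s_l-\Delta|i-l|\big).$$

*Packet $i$* consists of the $L$ symbols sent during block $i-1$, viewed as an integer in $[0,S)$. When forming it, the predictor knows $s_0,\dots,s_{i+J}$, because $k\ge(J+3)L$. At the start of block $i$, the controller knows $s_0,\dots,s_{i-2}$.

Through a fixed surjection, the controller parses every packet into three fields:

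- a map $\phi$ from Lemma 2;
- an integer increment in $[-\Delta,\Delta]$;
- three binary flags, called OFFSET, LOAD and GO.

It keeps an estimate $\hat\mu_i$, starting from $\hat\mu_0=M$. In block $i\ge1$ it outputs
$$y^{(i)}=\Lambda(\hat\mu_i)\,\phi\big(\xi^{(i)}/\Lambda(\hat\mu_i)\big).$$
Before block $1$ it outputs zero.

A *regular packet* contains the increment $\min\{\mu_i-\mu_{i-1},\Delta\}$ and a map that Lemma 2(a) supplies for $(\xi^{(i)},\xi^{(i+1)})/\Lambda(\mu_i)$. Its flags are off unless specified below. Packet $0$ is not sent and is treated as regular, with its flags off.

### C. Sending the Scale

Call $i\ge1$ an *alarm* if $\mu_i>\mu_{i-1}+\Delta$. An alarm means that a much larger disturbance has entered the window. The blocks before that disturbance may then be sacrificed, and their packets used to send the new scale.

This transmission takes almost the whole window, and another alarm may interrupt it at any moment. To keep $M=\Omega(2^{bk})$, we can afford only $O(1)$ bits of overhead for the entire transmission. We therefore send digits cyclically, without marking where a transmission begins. The controller makes guesses that are never too large, and its delayed feedback tells it when to stop guessing.

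Group the packets into *frames* $f,\dots,f+\Phi-1$, where $f$ is a multiple of $\Phi$. Packet $f+p$ has *position* $p$. Write integers in base $S$ with $\Phi$ digits, so that digit $p$ has weight $S^{\Phi-1-p}$.

The OFFSET flag at position $0$ selects $o_f=M$ when off, and $o_f=M+\sum_{p=3}^{\Phi-1}S^{\Phi-1-p}$ when on. For $0\le p<\Phi$, define
$$v_p=\mu_{f+p}-\Delta p+o_f,\qquad \eta_p=s_{f+p+1}-\Delta(p+1)+o_f .$$
Since $\Delta\Phi\le M\le o_f\le3M$, these integers lie in $[0,4M]$. Their digits $0,1,2$ therefore vanish.

A frame is a *recovery frame* if the preceding frame contains an alarm and $f$ is not an alarm. In that case, $h$ denotes the position of the last alarm in the preceding frame.

**Predictor.** Rule P1 overrides the others. Every packet not otherwise specified is regular.

- **P1.** If $p\ge1$ and one of $f,\dots,f+p$ is an alarm, send digit $p$ of $v_p$.
- **P2.** In a recovery frame with $h\le3$, turn on LOAD at position $0$.
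- **P3.** In a recovery frame with $h\ge4$, choose $o_f$ so that digit $h$ of $v_0$ is not $S-1$. Let $p_0$ be the largest $p\in[1,h)$ such that $p\equiv h\pmod3$ and $\eta_p$ agrees with $v_0$ in all digits before $p$. Turn on GO at position $p_0-1$. At positions $p_0\le p<h$, send digit $p$ of $v_p$. At position $h$, send $S-1$.

The offset in P3 exists because switching offsets changes digit $h$ by $1$ or $2$ modulo $S$. The position $p_0$ exists because one of $1,2,3$ qualifies. The packet at position $0$ is always regular.

**Controller.** By default, $\hat\mu_i$ is $\hat\mu_{i-1}$ plus the parsed increment. Two rules can reset it.

- **C1.** At position $0$, read the preceding frame's packets as the digits of one integer. Add $\Delta\Phi+o_f-o_{f-\Phi}$, reduce modulo $S^{\Phi-3}$, and call the result $\tau$. (In the first frame, $\tau=0$.) If LOAD is on, reset $\hat\mu_f=\tau-o_f$.
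- **C2.** If the first GO parsed in the frame is at position $p_0-1$, start a search. Let $\pi$ be the string that takes its digits before $p_0$ from $\eta_{p_0}$, and its later digits from this frame's packets. At each position $p=p_0+3,p_0+6,\dots$ within the frame, do the following.
  1. If $p-3>p_0$ and $X_{p-3}=\eta_{p-3}$, end the search.
  2. Otherwise, let $X_p$ take its digits before $p$ from $\pi$ and its remaining digits from $\tau$. If digit $p$ of $\pi$ exceeds digit $p$ of $\tau$, reset $\hat\mu_{f+p}=X_p+\Delta p-o_f$.

Rule C2 is implementable because $\eta_{p-3}$ involves only $s_{f+p-2}$.

Call block $i\ge1$ *quiet* if there is no alarm in $[i-\Phi,i]$.

**Lemma 3.** *For every $i\ge1$, $\hat\mu_i\le\mu_i$. If block $i$ is quiet, then packet $i$ is regular and $\hat\mu_i=\mu_i$. Otherwise, $\mu_{i+1}\ge\mu_i+\Delta$.*

Thus each block is either served correctly or negligible compared with the next one.

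## IV. PERFORMANCE BOUNDS

We state the general result first, and then specialize it to the window threshold, to long delays, and to scalar systems.

**Theorem 4 (Main result).** *Under the assumptions of Section II, $c_0=1+\|\mathcal H\|^2$ and*
$$c_b-1\le4^{-b/m}(c_0-1),$$
*so $c_b<c_0$. For each fixed $c\ge1$, the following hold.*

*(a) If $c<c_b$, then $E_c(T,k)=\Theta(T)$ as $T\to\infty$, uniformly in $k$.*

*(b) If $c_b<c<c_0$, there are constants $\alpha,C>0$ such that, for all $T\ge1$ and $k\ge0$,*
$$\alpha T\exp(-C2^{bk})-C\ \le\ E_c(T,k)\ \le\ CT\exp(-\alpha2^{bk})+C .$$

*(c) If $c\ge c_0$, then $E_c(T,k)=O(1)$.*

### A. Proof Sketch for Theorem 4

The substance of the theorem lies in two lemmas.

**Lemma 5.** *The lower bound in (b) holds whenever $1\le c<1+\|\mathcal H\|^2$. It also holds for the expected cost of randomized schemes, even with shared randomness.*

The adversary repeats one nearly worst-case waveform with independent random amplitudes $\sigma$. Their density is proportional to $\sigma^{-3}$, so every octave contributes equally to the expected offline cost. Only $2^{bk}$ different messages about an amplitude can arrive in time, and each recovers the cost of only a constant number of octaves. Spreading the amplitude over $C2^{bk}$ octaves therefore defeats every scheme.

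**Lemma 6.** *The upper bound in (b) holds whenever $c>c_b$.*

The policy of Section III tracks $M=\Omega(2^{bk})$ scales. Disturbances below the smallest scale cost $e^{-\Omega(M)}$ per step, and Lemma 3 shows that all other losses can be absorbed into the ratio.

### B. The Window Threshold

For a window sequence $k(T)$, the optimal competitive ratio is the infimum of those $c\ge1$ for which $E_c(T,k(T))$ is bounded. Theorem 4 immediately gives the following.

**Corollary 7.** *The optimal competitive ratio equals*
$$\begin{cases}c_0&\text{if }\ k(T)-b^{-1}\log_2\log T\to-\infty,\\[2pt] c_b&\text{if }\ k(T)-b^{-1}\log_2\log T\to+\infty.\end{cases}$$
*For each fixed $c\in(c_b,c_0)$, a window of $b^{-1}\log_2\log T+O(1)$ is necessary and sufficient to be $c$-competitive.*

So the exponential improvement with $k$ proved in [1] has no counterpart for any fixed finite alphabet and fixed window. Above the threshold, neither more foresight nor earlier delivery of the bits improves the ratio.

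### C. Long Delays

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, with multiplicity, and define
$$\beta(b)=\min\Big\{\beta\ge1:\ \prod_{|\lambda_i|>\beta}|\lambda_i|\le2^b\Big\}.$$

**Theorem 8.** *For a fixed system and alphabet,*
$$\lim_{d\to\infty}c_0^{1/(2d)}=\max\{1,\rho(A)\},\qquad \lim_{d\to\infty}c_b^{1/(2d)}=\beta(b).$$
*If $\beta(b)=1$ and $A$ has no eigenvalue of modulus one, then $c_b$ is bounded in $d$.*

The first limit is the exponential penalty for delay identified in [1]. The second shows that predictions reduce it in steps. A mode stops contributing to the exponent only when the link can carry its full expansion rate, together with that of all modes at least as fast.

### D. Scalar Systems

**Theorem 9.** *Let $n=m=1$, $d\ge1$ and $2^b>1+|A|$, and put $F=AR/(R+B^2P)$. Then*
$$c_b=1+\frac{B^2Q}{R}\,4^{-b},\qquad c_0\ge1+\frac{B^2P^2}{QR}(A-F)^2A^{2d-2}.$$

## V. NUMERICAL EXAMPLES

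The following values are computed from the theorems.

Take $A=2$, $B=Q=R=1$, $b=2$ and any $d\ge1$. Then $P=2+\sqrt5$, and Theorem 9 gives $c_0>11\cdot4^d$ and $c_b=17/16$. The optimal ratio passes between these values around $k=\frac12\log_2\log T$.

Next take $A=\operatorname{diag}(2,3,5)$ and $B=Q=R=I$. Below the threshold, the optimal ratio is $25^{d+o(d)}$ for every alphabet. Above it, Theorem 8 gives:

| Alphabet size $2^b$ | 2–4 | 5–14 | 15–29 | at least 30 |
|---|---|---|---|---|
| Optimal ratio | $25^{d+o(d)}$ | $9^{d+o(d)}$ | $4^{d+o(d)}$ | $O(1)$ |

## VI. CONCLUDING REMARKS

We have located, within an additive constant, the window at which finite-alphabet predictions become useful for competitive LQR control with delayed feedback.

The constants $\alpha$ and $C$ in Theorem 4 do not match, and we do not determine the ratio when $2^{bk}/\log T$ has a finite positive limit. The block code in Lemma 2 is an existence result, and we make no claim about its computational cost. Singular state costs and noisy links are outside our assumptions. Our results also do not address the question in [1] about the tightness of its bound for real-valued predictions with relative errors.

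## APPENDIX

We use three classical results.

- **Spectral factorization [18].** A matrix trigonometric polynomial of degree at most one that has real coefficients and is positive definite on the circle equals $(V_0+V_1e^{i\omega})(V_0+V_1e^{i\omega})^*$. Here $V_0,V_1$ are real and $V_0+V_1\lambda$ is invertible for $|\lambda|\le1$.
- **Nehari's theorem [19].** If $\sum_i\|G_i\|<\infty$, the operator $\xi\mapsto(\sum_{i\ge0}G_i\xi_{t+i})_t$ on $\ell_2(\mathbb Z)$ is within distance $\|(G_{i+j})_{i,j\ge0}\|$ of some strictly causal convolution.
- **Rogers' theorem [20].** A ball of radius $\varrho\ge1$ in $\mathbb R^\nu$ can be covered by at most $C\nu^{5/2}\varrho^\nu$ unit balls, where $C$ is absolute.

### A. Cost Characterization and Proof of Lemma 1

Set
$$\Omega=R+B^\top PB,\qquad K=\Omega^{-1}B^\top PA,\qquad F=A-BK,$$
$$D=\Omega^{-1/2}B^\top,\qquad H=D^\top D,\qquad W=P^{-1}-FP^{-1}F^\top-H.$$
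Then $\rho(F)<1$ and $P^{-1}-H=(P+PBR^{-1}B^\top P)^{-1}$. The Riccati equation gives $P=Q+F^\top(P^{-1}-H)^{-1}F$. Since $Q\succ0$, taking Schur complements yields $W\succ0$.

For $t\in\mathbb Z$, let $\psi_t=\sum_{i\ge0}(F^\top)^iPw_{t+i}$, so that $Pw_t=\psi_t-F^\top\psi_{t+1}$. Put $\Psi_t=\|P^{-1/2}(Px_t+F^\top\psi_t)\|^2$. Using $Px_{t+1}+F^\top\psi_{t+1}=P(Ax_t+Bu_t)+\psi_t$ and completing the square gives
$$x_t^\top Qx_t+u_t^\top Ru_t+\Psi_{t+1}-\Psi_t=\|\Omega^{1/2}(u_t+Kx_t)+D\psi_t\|^2+\psi_t^\top W\psi_t .$$
We have $\Psi_T=x_T^\top Px_T$, and an offline controller can make every squared norm on the right vanish. Summing over $t$ recovers the identities of [1]:
$$\mathsf{Opt}=\Psi_0+\sum_{t=0}^{T-1}\psi_t^\top W\psi_t,\qquad \mathsf{Alg}-\mathsf{Opt}=\sum_{t=0}^{T-1}\|\zeta_t-\hat\zeta_t\|^2.\tag{3}$$
Here $\chi_t=\sum_{s<t}A^{t-1-s}w_s$ and
$$\zeta_t=DPA\chi_t+D\psi_t,\qquad \hat\zeta_t=-\Omega^{1/2}\big(u_t+K(x_t-\chi_t)\big).$$
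The vector $x_t-\chi_t$ depends only on $x_0$ and past inputs, so choosing $u_t$ is equivalent to choosing $\hat\zeta_t$. Equation (3) also gives, with constants independent of $d$,
$$\|w\|^2+\sum_{t=0}^{T-1}\|\psi_t\|^2\le C\,\mathsf{Opt},\qquad \mathsf{Opt}\le CT.\tag{4}$$

*Part (a).* With the transform $\sum_tw_te^{it\omega}$, the quadratic form $\sum_{t\in\mathbb Z}\psi_t^\top W\psi_t$ in $w$ has symbol $\Sigma(\omega)^{-1}$, where
$$\Sigma(\omega)=P^{-1}(I-e^{-i\omega}F^\top)W^{-1}(I-e^{i\omega}F)P^{-1}\succ0.$$
Take $V_0,V_1$ from the spectral factorization of $\Sigma$. Then $w\mapsto\xi$ is a stable causal filter, and $\|\xi\|^2=\sum_{t\in\mathbb Z}\psi_t^\top W\psi_t$. Both $\Psi_0$ and the sum over $t<0$ are bounded. This proves (a), with $r_0=r/(\sqrt n(\|V_0\|+\|V_1\|))$.

*Part (b).* We have $\zeta_t=\sum_sg_sw_{t-s}$, where $g_s=DPA^s$ for $s\ge0$ and $g_s=D(F^\top)^{-s}P$ for $s\le0$. Define
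$$G_i=g_{d-i}V_0+g_{d-i-1}V_1\qquad(i\ge0).\tag{5}$$
Then $\zeta_{t+d}-z_t$ is a linear function of $\xi_{<t}$, which the controller knows. Subtracting it from $\hat\zeta_{t+d}$ defines $y_t$.

*Part (c).* The block columns of $\mathcal H$ with index at least $d$ factor jointly through $\mathbb R^n$, which gives the rank bound. If $\mathcal H$ vanished, then $\zeta_0=z_{-d}$ would vanish for every $w$, contradicting $DP\ne0$. Nehari's theorem supplies the controller. ∎

### B. Proof of Lemma 2

*Step 1: a code for a ball.* By the definition of $c_b$, there are arbitrarily large horizons $T$ with advance schemes satisfying $\mathsf{Alg}\le(1+\gamma^2)\mathsf{Opt}+o(T)$. Put $\ell=T-d-1$ and $\mathcal T=(G_{s-t})_{0\le t,s<\ell}$.

By Lemma 1, the messages of such a scheme index at most $2^{bT}$ causal maps, extended causally to inadmissible inputs. For every $\xi$ of length $\ell$ with entries in $[-r_0,r_0]$, one of them satisfies
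$$\|\mathcal T\xi-\phi(\xi)\|^2\le\gamma^2\|\xi\|^2+\kappa,\qquad\text{where }1\le\kappa=o(\ell).$$

Now suppose only that $\|\xi\|^2\le\kappa/\delta^2$. Round each entry toward zero to a multiple of $r_0$, obtaining $\xi^\circ$. The remainder $\xi-\xi^\circ$ has entries in $[-r_0,r_0]$ and norm at most $\|\xi\|$. The integer vector $\xi^\circ/r_0$ has $\ell_1$ norm at most $\kappa/(\delta r_0)^2=o(\ell)$, so it takes $2^{o(\ell)}$ values.

For each fixed $\xi^\circ$ and $\phi$, the map $\xi\mapsto\mathcal T\xi^\circ+\phi(\xi-\xi^\circ)$ is causal. After rescaling, we have $2^{b\ell+o(\ell)}$ causal maps such that, for each $\xi$ in the unit ball, one of them is within $\gamma+\delta$ of $\mathcal T\xi$.

*Step 2: saving rate.* Fix an integer $q\ge(\bar G/\delta)^2$, put $L=q\ell$, and split $\xi'$ into $q$ pieces. Write
$$\mathcal G_L(\xi',\xi'')=\operatorname{diag}(\mathcal T,\dots,\mathcal T)\,\xi'+\mathcal R(\xi',\xi'').$$
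Each of the $q$ block rows of $\mathcal R$ is a submatrix of $\mathcal H$, up to row order and zero columns. So the second term lies in a fixed subspace of dimension at most $qn(d+1)$. Its norm is at most $2\bar G/\delta$. Approximate it within $\delta$ by a point of a net whose size is independent of $\ell$.

For the first term, output zero on the piece of smallest norm. This costs at most $\bar G/\sqrt q\le\delta$. Round the norms of the other pieces up to positive multiples of $\delta/q$, and apply Step 1 at those scales. Their combined error is at most $(\gamma+\delta)(1+\delta)$.

The total error is at most $\gamma_\delta$. The number of maps is $2^{(q-1)b\ell+o(\ell)}$, which is at most $2^{b'L}$ for $b'=b(1-\frac1{2q})$ and large $\ell$.

Finally, project each output $y_t$ onto the ball of radius $2\bar G/\delta$. This gives (b). It preserves (a), because that ball contains the target. ∎

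### C. Proof of Lemma 3

*The envelope.* By definition, $s_i\le\mu_i\le M$, $\mu_i\ge\mu_{i-1}-\Delta$ and $\mu_i\ge s_{i+1}-\Delta$. The last inequality says that $\eta_p\le v_p$.

In the maximum defining $\mu_j$, every term with $l<j+J$ is at most $\mu_{j-1}+\Delta$. Hence, if $j$ is an alarm,
$$s_{j+J}=\mu_j+\Delta J.\tag{6}$$
Moreover, for an alarm $j$ and $j\le i\le j+J$,
$$\mu_i\ge\mu_{i-1}+\Delta,\quad\text{with equality unless $i$ is an alarm.}\tag{7}$$
To see this, we may assume that $j<i$ is the last alarm up to $i$. By (6), $\mu_i\ge\mu_j+\Delta(i-j)$. Each intervening increment is at most $\Delta$, so all of them equal $\Delta$.

Applying (7) at $i+1$ proves the last assertion of the lemma. Also, rules P1 and P3 send a nonregular packet $i$ only when $[i-\Phi,i]$ contains an alarm. So quiet blocks have regular packets, and (7) holds at every nonregular packet.

*Uninterrupted recovery.* Consider a recovery frame, and let $j=f-\Phi+h$ be the last alarm before it. By P1 and (7), the preceding frame's packets at positions $p\ge\max\{h,1\}$ are digits of the single integer $\mu_f-\Delta\Phi+o_{f-\Phi}$. Therefore
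$$\tau\equiv v_0\pmod{S^{\Phi-\max\{h,3\}}}.\tag{8}$$
If $h\le3$, then $\tau=v_0$, and LOAD sets $\hat\mu_f=\mu_f$.

Suppose instead that $h\ge4$ and that there is no alarm at positions $0,\dots,h$. Then $v_0=\dots=v_h$ by (7). The first GO is the one specified by P3, and $\pi$ agrees with $v_0$ in all digits before $h$.

At a search position $p<h$, the candidate $X_p$ agrees with $v_0$ before digit $p$. The integer $\eta_p$ does not, by the maximality of $p_0$. So the search does not end early.

At position $h$, (8) gives $X_h=v_0$. The packet $S-1$ exceeds digit $h$ of $\tau$, so the controller resets $\hat\mu_{f+h}=\mu_{f+h}$. Finally, $f+h+1=j+J$, so (6) and (7) give $\eta_h=v_0$. The search thus ends, at position $h+3$ or at the end of the frame, without another reset. This last conclusion holds even if alarms occur after position $h$.

*No overestimate.* Default updates preserve $\hat\mu_i\le\mu_i$. For regular packets this is immediate, and for other packets it follows from (7). LOAD is read only from regular packets, and we have shown that it is correct.

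It remains to consider a search reset at a position $p$, other than the correct reset at $h$ above. The first GO either came from a P1 packet or was specified by P3. In both cases, each packet at a position $p'\in[p_0,p]$ is digit $p'$ of $v_{p'}$. By (7), the digits of $\pi$ up to $p$ are thus drawn, in order, from the nondecreasing sequence
$$\eta_{p_0}\le v_{p_0}\le\dots\le v_p .$$

A prefix read in this way is at most the corresponding prefix of the last integer read [17]. Indeed, passing to a larger integer preserves this inequality, and so does appending the same digit to both sides.

The candidate $X_p$ agrees with $\pi$ before digit $p$, and it is smaller at digit $p$ because a reset occurred. Hence $X_p<v_p$, which means $\hat\mu_{f+p}<\mu_{f+p}$.

*Quiet blocks.* Until the first alarm, $\hat\mu_i=\mu_i$. Otherwise, let $j$ be the last alarm before a quiet block $i$. Then $j+\Phi<i$, so the recovery is uninterrupted and $\hat\mu_{j+\Phi}=\mu_{j+\Phi}$. All later packets up to $i$ are regular and carry exact increments, and no further reset occurs. Thus $\hat\mu_i=\mu_i$. ∎

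### D. Proof of Lemma 5

Choose $\gamma$ with $c-1<\gamma^2<\|\mathcal H\|^2$. There are an integer $\ell$ and a unit vector $v$ supported on $[0,\ell)$ such that
$$\mathbf h=\Big(\sum_iG_{i-t}v_i\Big)_{-\ell<t\le0}$$
has norm at least $\gamma$. Put
$$N=2^{bk},\qquad \mathcal L=\frac{(2\gamma^2+1)N}{\gamma^2-c+1}.$$
Let $\sigma_1,\sigma_2,\dots$ be independent, with density $Z\sigma^{-3}$ on $[r_0e^{-\mathcal L},r_0]$. Then $Z\ge2r_0^2e^{-2\mathcal L}$ and $\mathbb E\sigma^2=Z\mathcal L$.

For $a>0$,
$$\mathbb E(2a\sigma-a^2)_+\le Z\int_{a/2}^\infty(2a\sigma-a^2)\sigma^{-3}\,d\sigma=2Z.$$
For $a\le0$ the left side is zero. Thus every set $\mathcal A$ of at most $N$ real numbers satisfies
$$\mathbb E\min_{a\in\mathcal A}(\sigma-a)^2\ge Z(\mathcal L-2N).\tag{9}$$

Let $n_T=\lfloor(T-d-1)/\ell\rfloor-1$. We may assume $n_T\ge1$, since smaller horizons are absorbed into the constant. Set $\xi_{j\ell+i}=\sigma_jv_i$ for $1\le j\le n_T$ and $0\le i<\ell$, and set $\xi=0$ elsewhere. This input is admissible.

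Fix $j$, and condition on the other amplitudes and on any randomness of the scheme. On the interval $((j-1)\ell,j\ell]$ of shifted time, the target $z$ is $\sigma_j\mathbf h$ plus a fixed vector. The feedback available there is fixed. Among the symbols sent up to time $j\ell$, only the last $k$ can depend on $\sigma_j$.

The vector of estimates on this interval therefore takes at most $N$ values. Projecting onto $\mathbf h$ and applying (9), its expected squared error is at least $\gamma^2Z(\mathcal L-2N)$.

These intervals are disjoint, so Lemma 1 gives
$$\mathbb E[\mathsf{Alg}-c\,\mathsf{Opt}]\ge n_TZ\big[\gamma^2(\mathcal L-2N)-(c-1)\mathcal L\big]-C=n_TZN-C.$$
Since $\mathcal L=O(2^{bk})$, the bound follows. ∎

### E. Proofs of Lemma 6 and Theorem 4

*Lemma 6.* The estimate $y=0$ gives $E_c(T,k)\le CT$, which handles $k<9L$. For larger $k$, use the policy of Section III with $c_b<1+\gamma^2<c$ and with $\delta$ to be chosen below.

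Let $\bar z^{(i)}=\mathcal G_L(\xi^{(i)},\xi^{(i+1)})$. On nonnegative times, $\|z-\bar z\|\le\sum_{i\ge L}\|G_i\|\,\|\xi\|$. We take $L$ large enough that this is at most $\delta\|\xi\|$.

On a quiet block, Lemmas 2 and 3 give $\|\bar z^{(i)}-y^{(i)}\|\le\gamma_\delta\Lambda(\mu_i)$. On any other block $i\ge1$, those lemmas and (1) give
$$\|\bar z^{(i)}-y^{(i)}\|\le\frac{4\bar G\sqrt L}{\delta}\Lambda(\mu_i)\le\delta\,\Lambda(\mu_{i+1}).$$
The times before block $1$ cost $O(1)$.

By the definition of the envelope, $\Lambda(\mu_i)^2\le\sum_{l\ge0}\theta^{2|i-l|}\Lambda(s_l)^2$. For $l\ge1$, $\Lambda(s_l)^2\le e^{2\delta}a_l^2+\Lambda(0)^2$. Also $\sum_la_l^2\le(1+\delta^2)\|\xi\|^2$. Therefore
$$\sum_{i=0}^{T}\Lambda(\mu_i)^2\le\frac{1+\theta^2}{1-\theta^2}\Big[e^{2\delta}(1+\delta^2)\|\xi\|^2+(T+1)\Lambda(0)^2+\Lambda(M)^2\Big].$$

Since $\theta\le\delta$, combining these estimates yields
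$$\mathsf{Alg}-\mathsf{Opt}\le\big(\gamma^2+O(\delta)\big)\|\xi\|^2+CTe^{-2\delta M}+C,$$
where the constant in $O(\delta)$ depends only on $\gamma$. Choose $\delta$ so that the coefficient of $\|\xi\|^2$ is at most $c-1$. Lemma 1(a) and (2) complete the proof. ∎

*Theorem 4.* Lemma 1(c), together with Lemma 5 at $k=0$, shows that $c_0=1+\|\mathcal H\|^2>1$ and proves (c). Lemmas 5 and 6 prove (b). Part (a) follows from $E_c^*(T)\le E_c(T,k)\le CT$ and the definition of $c_b$.

For the bound on $c_b$, let $e\in\mathbb R^{mT}$ be the error vector of the controller in Lemma 1(c). Then $\|e\|^2\le(c_0-1)\mathsf{Opt}+C=O(T)$. Fix $0<b'<b$. An advance predictor sends $\nu=\lceil\|e\|^2\rceil$ and a point within $2^{-b'/m}\sqrt\nu$ of $e$, which the controller adds to its estimates.

By Rogers' theorem this needs $T^{O(1)}2^{b'T}$ messages, which is at most $2^{bT}$ for large $T$. Hence $c_b-1\le4^{-b'/m}(c_0-1)$. Let $b'\uparrow b$. ∎

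### F. Proof of Theorem 8

We use the formulation (3), in unshifted time, and a standard entropy bound.

Let $Y_1,\dots,Y_N\in\mathbb R^\nu$ be i.i.d., bounded, and of finite differential entropy $\mathrm h(Y)$ in bits. Suppose each $\hat Y_j$ depends only on $Y_{<j}$ and on a message with at most $2^{bT}$ values. Then
$$\frac1N\sum_j\mathbb E\|Y_j-\hat Y_j\|^2\ge\frac{\nu}{2\pi e}\,2^{\frac2\nu(\mathrm h(Y)-bT/N)}.\tag{10}$$
Indeed, the entropies of $Y_j$ given $Y_{<j}$ and the message sum to at least $N\mathrm h(Y)-bT$. Each is at most $\frac\nu2\log_2(2\pi e\,\mathbb E\|Y_j-\hat Y_j\|^2/\nu)$. Concavity of the logarithm gives (10).

*Upper bound.* Let $\beta=\beta(b)$. Decompose $\mathbb R^n=U\oplus U'$ into the invariant subspaces of $A$ for eigenvalues of modulus greater than $\beta$ and at most $\beta$, respectively. Constants in this part are independent of $d$.

Estimate $\psi_t$ by zero. Estimate the $U'$ component of $\chi_t$ by that of $A^d\chi_{t-d}$. The latter error has $\ell_2$ norm at most
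$$C\sum_{i<d}\|A_{U'}^i\|\,\|w\|\le Cd^n\beta^d\|w\|.$$

For the $U$ component, write
$$\chi_t^U=A_U^t\varphi-\sum_{s\ge t}A_U^{t-1-s}w_s^U,\qquad \varphi=\sum_{s\ge0}A_U^{-1-s}w_s^U .$$
The sum over $s\ge t$ has $\ell_2$ norm at most $C\|w\|$, and $\varphi$ lies in a fixed ball.

The cells of the lattice $A_U^{-T'}\mathbb Z^{\dim U}$ have bounded diameter and volume $|\det A_U|^{-T'}\ge2^{-bT'}$. So at most $C2^{bT'}$ cells meet that ball. For a suitable $T'=T-O(1)$, an advance predictor can therefore send $\hat\varphi$ with $\|A_U^T(\varphi-\hat\varphi)\|\le C$. Estimating $\chi_t^U$ by $A_U^t\hat\varphi$ then has $\ell_2$ error at most $C\|w\|+C$.

By (3) and (4), $c_b\le C(1+d^n\beta^d)^2$. If $\beta=1$ and no eigenvalue has modulus one, then $\sum_i\|A_{U'}^i\|<\infty$, and $c_b$ is bounded.

*Lower bound.* We may assume $\beta>1$. Now let $U$ be the invariant subspace for eigenvalues of modulus at least $\beta$, and let $\nu=\dim U$. The minimality of $\beta$ gives $|\det A_U|>2^b$.

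The pair $(DPA|_U,A_U)$ is observable. Otherwise, since $DPA=\Omega^{1/2}K$, some eigenvector of $A_U$ would lie in $\ker K$. It would then be an eigenvector of $F$ with an eigenvalue of modulus greater than one.

Fix $1<\beta'<\beta$ and an integer $\ell>n$. Let the vectors $w_{j\ell}$ be independent and uniform on the ball of radius $r$ in $U$, and let all other disturbances vanish. For large $d$, put
$$q=\lfloor(d-n)/\ell\rfloor,\qquad t_j=(j+q)\ell+1.$$
The intervals $I_j=[t_j,t_j+n)$ are disjoint, and $T/\ell-O(1)$ of them lie within the horizon. Let $\varepsilon_j^2=\sum_{t\in I_j}\|\zeta_t-\hat\zeta_t\|^2$.

During $I_j$ the controller has not yet observed $w_{j\ell}$, and $\chi_{t_j+i}=A^i\chi_{t_j}$. Since $\psi$ is bounded, observability turns the estimates on $I_j$ into an estimate of $\chi_{t_j}$ with error at most $C(\varepsilon_j+1)$. Moreover,
$$A_U^{-(q-1)\ell}\chi_{t_j}=(\text{a function of }w_{<j\ell})+A_U^\ell w_{j\ell}+\sum_{i=1}^qA_U^{-(i-1)\ell}w_{(j+i)\ell}.$$
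The last sum has norm at most $C_1=r\sum_{s\ge0}\|A_U^{-s}\|$. Hence $Y_j=A_U^\ell w_{j\ell}$ can be estimated from $Y_{<j}$ and the message with error at most
$$C_1+C\|A_U^{-(q-1)\ell}\|(\varepsilon_j+1).$$

Suppose that $c_b<\beta'^{2d}$ for infinitely many $d$. For each such $d$, (4) gives advance schemes, at arbitrarily large horizons, for which the average of $\mathbb E\varepsilon_j^2$ is at most $C\ell\beta'^{2d}$. For fixed $\ell$, $\|A_U^{-(q-1)\ell}\|\beta'^d\to0$ as $d\to\infty$. So for a large such $d$, the average squared error in estimating $Y_j$ is at most $(C_1+1)^2$.

Letting $T\to\infty$ in (10) gives
$$(C_1+1)^2\ge\alpha\,\big(2^{-b}|\det A_U|\big)^{2\ell/\nu},$$
where $C_1$ and $\alpha>0$ are independent of $\ell$. This is false for large $\ell$. Thus $\liminf_dc_b^{1/(2d)}\ge\beta'$ for every $\beta'<\beta$.

Both arguments also apply with a single possible message, that is, with $b=0$. In that case $\beta(0)=\max\{1,\rho(A)\}$, and they give the limit for $c_0$. ∎

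### G. Proof of Theorem 9

Write $\varsigma=B^2Q/R$. In the scalar case, the Riccati equation gives
$$P(1-AF)=Q,\qquad \frac HW=\frac{B^2P^2}{QR},\qquad \frac{HQ^2}{P^2W}=\varsigma .$$
We may take $V_0=1/(P\sqrt W)$ and $V_1=-FV_0$. Then (5) gives $G_0^2=(H/W)(A-F)^2A^{2d-2}$. The bound on $c_0$ follows from $\|\mathcal H\|\ge|G_0|$.

*Upper bound on $c_b$.* Direct substitution gives $\zeta_t-A\zeta_{t-1}=D(1-AF)\psi_t$ for $t\ge1$. Let $\mathcal D$ be the $T\times T$ lower bidiagonal matrix with diagonal $1$ and subdiagonal $-A$. Since $\zeta_0$ is bounded, (3) yields
$$\|\mathcal D\zeta\|^2\le\varsigma\,\mathsf{Opt}+C.$$
The predictor sends $\nu=\lfloor\|\mathcal D\zeta\|^2\rfloor+1$, which takes $O(T)$ values. In units of $2^{-b}\sqrt\nu$, the vector $\zeta$ then lies in a known ellipsoid. Its semiaxes $a_i$ satisfy
$$\prod_ia_i=2^{bT},\qquad a_i\ge\frac{2^b}{1+|A|}\ge(1+\delta)^2,$$
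for all small $\delta>0$.

To cover this ellipsoid, group its axes by the value of $\lfloor\log_{1+\delta}a_i\rfloor$. The product formula shows that there are $g=O(\sqrt T)$ nonempty groups. For a point $y$ of the ellipsoid, round each group's share of $\sum_iy_i^2/a_i^2$ up to a positive multiple $\varrho^2$ of $\delta/g$. The rounded shares sum to at most $1+\delta$, and there are $2^{o(T)}$ possible lists of them.

Within one group, $y$ lies in a ball of radius $\varrho\max_ia_i$. By Rogers' theorem, at most $CT^{5/2}\prod_i\frac{a_i}{1+\delta}$ balls of radius $(1+\delta)^2\varrho$ cover it, where $i$ ranges over the group. Taking products over the groups, we cover the ellipsoid by $2^{bT+o(T)}(1+\delta)^{-T}$ balls of radius $(1+\delta)^3$.

For large $T$, the predictor can thus send both $\nu$ and a suitable center. The controller uses that center as $\hat\zeta$, so $\mathsf{Alg}-\mathsf{Opt}\le(1+\delta)^64^{-b}\nu$. Letting $\delta\to0$ gives $c_b\le1+\varsigma4^{-b}$.

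*Lower bound on $c_b$.* Let $e=\zeta-\hat\zeta$. We may set $\hat\zeta_0=0$ at an extra cost of $O(1)$, so that $e_0$ is bounded. Direct substitution gives $\zeta_{t-1}-F\zeta_t=DQ\chi_t$. Since $d\ge1$, it follows that
$$e_{t-1}-Fe_t=DQ(w_{t-1}-\hat w_{t-1}),\qquad1\le t<T,$$
where each $\hat w_s$ depends only on $w_{<s}$ and the message.

Define $\hat\xi$ by $\hat w_t=V_0(\hat\xi_t-F\hat\xi_{t-1})$ and $\hat\xi_{-1}=0$. Then $\hat\xi_t$ depends only on $\xi_{<t}$ and the message. The sequence $f_t=DQV_0(\xi_{t-1}-\hat\xi_{t-1})$ satisfies
$$f_t-Ff_{t-1}=e_{t-1}-Fe_t,\qquad f_0=0 .$$
Therefore $f_t-F^{t+1}e_0$ is the response to $e$ of the causal all-pass filter $(\lambda-F)/(1-F\lambda)$, where $\lambda$ is the unit delay. Since $(DQV_0)^2=\varsigma$,
$$\varsigma\sum_{t=0}^{T-2}(\xi_t-\hat\xi_t)^2\le(\|e\|+C)^2 .$$

Let $\xi_0,\dots,\xi_{T-2}$ be i.i.d. centered Gaussians conditioned to lie in $[-r_0,r_0]$, and let all later entries vanish. By (10) and Lemma 1(a),
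$$c_b-1\ge\varsigma\,4^{-b}\,\frac{2^{2\mathrm h(\xi_0)}}{2\pi e\,\mathbb E\xi_0^2}.$$
The fraction tends to one as the variance of the Gaussian tends to zero. Hence $c_b\ge1+\varsigma4^{-b}$. ∎
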